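\documentclass[10pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\boproof}{\noindent {\bf Proof. }}
\newcommand{\eoproof}{\hspace*{\fill} $\square$ \vspace{5pt}}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\A}{\mathbb A}
\newcommand{\Proj}{\mathbb P}

\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ord}{ord}

\begin{document}
\title{Exact Integral Function Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Hilbert basis of a rational polyhedral cone defines a linear map that sends the nonnegative real vectors onto the cone and the nonnegative integer vectors onto its lattice points. Hemmecke and Weismantel asked when a polynomial map does the same for a semi-algebraic set.

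We determine all convex sets in $\R^n$ that have such an exact parametrization, and we show that $4n+9$ parameters always suffice. Every full-dimensional convex cone that is semi-algebraic over $\Q$ is among these sets. For the image of $\R^d_+$, $d>n$, under a generic polynomial map, convex or not, we prove a local-global principle: an exact parametrization exists if and only if every lattice point of the set is the starting point of a rational arc into its interior.
\end{abstract}

\section{Introduction}

Much of linear integer programming rests on two finiteness theorems. The theorem of Minkowski and Weyl provides generators for the real points of a rational polyhedral cone $C$, and the theorem of Gordan and Hilbert provides generators for its lattice points \cite{Schrijver}. One set of vectors serves both purposes. In other words, there is a linear map $g$ with
\begin{equation}\label{exact}
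g(\R^d_+)=C\qquad\text{and}\qquad g(\Z^d_+)=C\cap\Z^n.
\end{equation}
The substitution $x=g(\lambda)$ replaces the constraint $x\in C$ by sign conditions, in an integer program and in its continuous relaxation alike.

Hemmecke and Weismantel \cite{HW} began the search for a nonlinear version of this fact. They showed that a set of lattice points has a finite integral basis only if it spans a rational polyhedral cone, and they proposed to replace generating vectors by polynomially parametrized families. They singled out as desirable those \emph{integral function bases} whose families consist of feasible points only. For a set $C=g(\R^d_+)$ with $g$ polynomial, they represented each lattice point as a value of $g$ at an integer vector plus a correction term. They ended by asking when this term vanishes, that is, when (\ref{exact}) holds.

Later work approached finite generation through symmetry. The lattice points of the positive semidefinite cone and of some second-order cones are finitely generated up to a group action \cite{DMXZ}, but this fails already for the cone $x^4+y^4\leq z^4$, $z\geq0$ \cite{BDXZ}. The two halves of (\ref{exact}) have also been studied separately. On the real side, Fernando, Gamboa and Ueno \cite{FGU} determined the convex polyhedra that are polynomial images of Euclidean spaces. On the integer side, parametrizations are known for particular sets such as $\mathrm{SL}_2(\Z)$ \cite{Vaserstein}, the Pythagorean triples \cite{FV} and cofinite sets \cite{Frisch}. We know of no general result that gives both halves by one map. This is a stronger requirement than having a map for each, as Example~\ref{cusp} shows.

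For a given $g$, the validity of (\ref{exact}) is undecidable (Theorem~\ref{undecidable}). We therefore fix the set $C$ and allow the map to change. Section~\ref{Section: Construction} develops a general construction of such maps from families of curves in $C$.

Section~\ref{Section: Convex} solves the problem for convex sets. If a convex set contains a lattice point and has any polynomial parametrization with rational coefficients, then it has one without correction term. We characterize these sets geometrically. Moreover, $4n+9$ parameters suffice, whatever the number and the degrees of the constraints. By comparison, Hilbert bases can be arbitrarily large already in the plane. We deduce that the lattice points of every convex set that is semi-algebraic over $\Q$ split uniquely into maximal polynomial families, and that one can decide whether their number is finite.

Section~\ref{Section: Nonconvex} drops convexity. An arithmetic obstruction then appears at individual boundary points. We show that for generic $g$ with $d>n$ it is the only one. All of these are existence results. They use resolution of singularities and give no practical bound on the degrees.

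\section{Exact Parametrizations. Definition and Construction}
\label{Section: Construction}

We first fix the terminology. A set is {\bf $\Q$-semi-algebraic} if it is a finite union of sets $\{q=0,\,p_1>0,\ldots,p_s>0\}$ given by polynomials with integer coefficients. By the Tarski--Seidenberg theorem, this covers all sets defined by first-order formulas with real algebraic coefficients. A polynomial map $g$ with rational coefficients is {\bf integer-valued} if $g(\Z^d)\subseteq\Z^n$.

\begin{definition}
An {\bf exact parametrization} of $C\subseteq\R^n$ is an integer-valued polynomial map $g$ that satisfies (\ref{exact}).

A {\bf polynomial family} is a set $f(\Z^d_+)$, where $f$ is an integer-valued polynomial map. A {\bf finite inner function basis} of $S\subseteq\Z^n$ consists of polynomial families $T_1,\ldots,T_r\subseteq S$ such that each $s\in S$ equals $\sum_{i\in I}s_i$ for some $I\subseteq\{1,\ldots,r\}$ and $s_i\in T_i$.
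\end{definition}

An exact parametrization gives an inner function basis of $C\cap\Z^n$ with one family. The following result is our point of departure.

\begin{theorem}[Hemmecke and Weismantel \cite{HW}]
Let $g$ be an integer-valued polynomial map. There are polynomial maps $g_l,g_u$ of smaller degree such that each lattice point $x$ of $g(\R^d_+)$ has the form $g(\lambda)+v_x$ with $\lambda\in\Z^d_+$ and $g_l(\lambda)\leq v_x\leq g_u(\lambda)$.
\end{theorem}

To remove $v_x$, we start from an idea that goes back to Putnam \cite{Putnam}. The parameters propose a point together with a certificate of membership. If the certificate violates its equation, a multiple of the violation moves the point to a harmless place. This works for integer parameters because a nonzero violation is at least one. Real parameters can produce a violation so small that the point is not moved back into $C$. We overcome this by arranging that the certificates form a smooth variety, onto which the parameter space can be retracted to any order.

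Varieties are defined over $\Q$ and may have components of different dimensions. For $V\subseteq\A^m$, we write $V(\R)$ and $V(\Z)$ for the points with real and with integer coordinates.

\begin{theorem}\label{smooth}
Let $X\subseteq\R^k$, $k\geq1$, be $\Q$-semi-algebraic and let $m=4k+7$. There are a smooth closed subvariety $V\subseteq\A^m$ and a polynomial map $\pi$ with rational coefficients such that
\[
\pi(V(\R))=X\qquad\text{and}\qquad\pi(V(\Z))\supseteq X\cap\Z^k.
\]
\end{theorem}

\boproof We first construct such a variety, of dimension at most $2k+3$, in an affine space of any dimension. Disjoint unions can be formed with an additional coordinate that numbers the pieces. Hence we may assume $X=\{q=0,\,p_1>0,\ldots,p_s>0\}$.

\emph{The equation.} The zero set of $q$ is the union of the smooth loci of finitely many irreducible varieties $U\subseteq\A^k$. For each $U$ we construct a smooth affine variety $Y$ with $\dim Y\leq 2k-1$ and a coordinate projection $x:Y\to U$, such that real and integer smooth points of $U$ lift to real and integer points of $Y$, respectively. If $U=\A^k$, we take $Y=U$.

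Otherwise $j=\dim U\leq k-1$. By Hironaka's theorem \cite{Hironaka,Kollar}, there is a smooth closed $j$-dimensional variety $\widetilde U\subseteq U\times\Proj^r$ whose projection to $U$ is an isomorphism over the smooth locus. The closure $W$ of its image in $\Proj^r$ has dimension at most $j$. So there are integer linear forms $l_0,\ldots,l_j$ without a common zero on $W$. By the Nullstellensatz there are positive integers $\Delta,\nu$ such that, for every homogeneous coordinate $a_i$, the polynomial $\Delta a_i^\nu$ lies in the ideal of $\Z[a]$ generated by $l_0,\ldots,l_j$ and the equations of $W$. Thus $\gcd(l_0(a),\ldots,l_j(a))$ divides $\Delta$ for every primitive integer vector $a$ with $[a]\in W$. Following Jouanolou \cite{Jouanolou}, put
\[
Y=\Big\{(x,a,b)\in\A^k\times\A^{r+1}\times\A^{j+1}:\ \sum_{i=0}^j b_il_i(a)=\Delta,\ (x,[a])\in\widetilde U\Big\}.
\]
The equation forces $a\neq0$, so $Y$ is closed. It is a bundle of affine $j$-spaces over a bundle of punctured lines over $\widetilde U$, and hence smooth of dimension $2j+1$. Real smooth points of $U$ clearly lift. An integer smooth point has a rational preimage in $\widetilde U$. We choose $a$ primitive and can then solve for an integer vector $b$.

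\emph{The inequalities.} Let $Y'\subseteq Y\times\A^s$ be given by $z_i^2p_i(x)=1$, $i=1,\ldots,s$. It is smooth, of dimension at most $\dim Y$. Its real points project into $X$ and cover all smooth points of $U$ that lie in $X$.

For the lattice points we merge the inequalities into one, in the spirit of \cite{Pecker}. Define integer polynomials by $A_0(x,z)=z(1-z)$, $B_0(x)=1$ and
\[
B_i=2+2(B_{i-1}p_i)^2,\qquad
A_i(x,z)=A_{i-1}\big(x,\ B_{i-1}p_i-(z-B_i/2)^2\big).
\]
By induction, $A_i(x,z)>0$ implies $p_1(x),\ldots,p_i(x)>0$ and $0<z<B_i(x)$. Indeed, it gives $(z-B_i/2)^2<B_{i-1}p_i<(B_i/2)^2$. Conversely, if $p_1(x),\ldots,p_i(x)\geq1$, then $A_i(x,z)>0$ for some real $z$, since the last argument of $A_{i-1}$ takes every value below $B_{i-1}(x)$. By continuity we may take $z$ rational.

Let $P(x,u_1,u_2)=u_2^{2\mu}A_s(x,u_1/u_2)$, where $2\mu>\deg_zA_s$. Then $P(x,u)>0$ implies that all $p_i(x)$ are positive. For $x\in X\cap\Z^k$ there is $u\in\Z^2$ with $P(x,u)\geq1$. Let $Y''\subseteq Y\times\A^2\times\A^3$ be given by
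\[
4P(x,u)=3+c_1^2+c_2^2+c_3^2.
\]
If all derivatives of this equation with respect to $u$ and $c$ vanished at a solution, we would have $c=0$ and, by Euler's identity, $P=0$. This is impossible. So $Y''$ is smooth, of dimension at most $2k+3$, and its real points project into $X$. Every positive integer congruent to $1$ modulo $4$ is a sum of three squares. Hence $Y''(\Z)$ covers all smooth points of $U$ in $X\cap\Z^k$. Let $V$ be the disjoint union of all $Y'$ and $Y''$, and let $\pi=x$.

\emph{The number of variables.} We use the classical generic projection, see \cite{Srinivas}. Suppose that $V\subseteq\A^N$ with $N>4k+7$. The secant directions, the tangent directions and the points at infinity of $V$ lie in a subvariety of $\Proj^{N-1}$ of dimension at most $4k+6<N-1$. Choose an integer linear map $\A^N\to\A^{N-1}$ whose kernel is a line outside this subvariety. On $V$ it is finite, injective, and injective on tangent spaces. It is therefore an isomorphism onto a closed subvariety. It sends integer points to integer points, and $\pi$ is a polynomial map with rational coefficients in the new coordinates. We repeat this until $N=m$. If $N<m$, we append zero coordinates. \eoproof

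By a {\bf majorant} we mean a polynomial $M(y)=c(1+\|y\|^2)^j$ with positive integers $c,j$. A continuous semi-algebraic function on a closed semi-algebraic set is bounded in absolute value by a majorant \cite[Proposition 2.6.2]{BCR}. We need the following form of {\L}ojasiewicz's inequality.

\begin{itemize}
\item[{\bf (L)}] If $f$ is continuous and semi-algebraic on a closed semi-algebraic set $Y$, and $\varphi$ is continuous and semi-algebraic on $\{y\in Y:f(y)\neq0\}$, then $|f|^N|\varphi|\leq M$ for some integer $N\geq1$ and some majorant $M$.
\end{itemize}
It follows by bounding $\varphi$ on the closed set $\{(y,s):y\in Y,\ sf(y)=1\}$.

We can now turn a family of curves in $C$ into a parametrization. The curves are required to stay in $C$ only for parameters in $X$, and the theorem removes this constraint.

\begin{theorem}\label{curves}
Let $C\subseteq\R^n$, let $X\subseteq\R^k$ be a $\Q$-semi-algebraic set containing a lattice point, and let $\Phi:\R^k\times\R\to\R^n$ be a polynomial map with integer coefficients. Assume the following.
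\begin{itemize}
\item[{\bf (i)}] $\Phi(X,0)=C$, and $\Phi(z,t)\in\inter C$ for all $z\in X$ and $t>0$.
\item[{\bf (ii)}] For some majorant $M_0$, we have $\Phi(z,t)\in C$ for all $z\in\R^k$ and $t\geq M_0(z)$.
\end{itemize}
Then there is an integer-valued polynomial map $G$ in $d=4k+9$ variables with
\[
G(\R^d_+)=C\qquad\text{and}\qquad G(\Z^d_+)\supseteq\Phi(X\cap\Z^k,0).
\]
\end{theorem}

\boproof Take $V\subseteq\A^m$ and $\pi$ from Theorem~\ref{smooth}. Let $h_1,\ldots,h_s$ generate the ideal $I\subseteq\Q[y]$ of $V$, and put $e=\sum h_i^2$. By (i), the function
\[
\delta(\zeta,t)=\min\{1,\ \dist(\Phi(\pi(\zeta),t),\R^n\setminus C)\}
\]
is positive for $\zeta\in V(\R)$ and $t>0$. Applying (L) to $f=t$ and $\varphi=1/\delta$, we obtain $N\geq1$ and a majorant $M_1$ with
\begin{equation}\label{depth}
\delta(\zeta,t)\geq t^N/M_1(\zeta,t).
\end{equation}

\emph{An approximate retraction.} By (L), we also have $\dist(y,V(\R))^\nu\leq M'(y)e(y)$ for some $\nu\geq1$ and some majorant $M'$. Since $V$ is smooth, the identity of $\Q[y]/I$ lifts to a homomorphism of $\Q$-algebras $\Q[y]/I\to\Q[y]/I^{\nu N}$. This is the infinitesimal lifting property \cite[\S17]{EGA}. Let $r_i\in\Q[y]$ represent the image of $y_i$, and put $r=(r_1,\ldots,r_m)$. Then $r(y)=y$ on $V$, and $h_i\circ r\in I^{\nu N}$ for all $i$. Thus $e(r(y))$ is at most a majorant times $e(y)^{\nu N}$. It follows that
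\begin{equation}\label{retraction}
\dist(r(y),V(\R))\leq M_2(y)\,e(y)^N
\end{equation}
for some majorant $M_2$ and all $y\in\R^m$.

\emph{A map into $C$.} Choose a majorant $M_3(y)\geq M_0(\pi(r(y)))$. For given $y$, let $\zeta\in V(\R)$ be a point nearest to $r(y)$. By (\ref{retraction}), $\|\zeta\|$ is bounded by a majorant in $y$. By (\ref{retraction}) and the mean value theorem, there is a majorant $M_4$ such that for all $y$ and all $0\leq t\leq M_3(y)$,
\begin{equation}\label{error}
M_1(\zeta,t)\leq M_4(y),\qquad
\|\Phi(\pi(r(y)),t)-\Phi(\pi(\zeta),t)\|\leq M_4(y)\,e(y)^N.
\end{equation}
Define
\[
F(y)=\Phi\big(\pi(r(y)),t(y)\big),\qquad\text{where } t(y)=2M_4(y)^2e(y).
\]
If $e(y)=0$, then $F(y)=\Phi(\pi(y),0)\in C$. If $t(y)\geq M_3(y)$, then $F(y)\in C$ by (ii). In the remaining case, (\ref{depth}) gives $\delta(\zeta,t(y))\geq2M_4(y)e(y)^N$. This exceeds the error in (\ref{error}), so again $F(y)\in C$. The values of $F$ on $V$ now show that
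\[
F(\R^m)=C\qquad\text{and}\qquad F(\Z^m)\cap\Z^n\supseteq\Phi(X\cap\Z^k,0).
\]

\emph{Denominators.} It remains to discard the nonintegral values of $F$. That this can be done is due to Frisch \cite{Frisch}. We need a version that keeps the real image and costs one variable. Let $D$ be a common denominator of the coefficients of $F$, and let $q=p^a$ run through the prime powers exactly dividing $D$. Let $\Gamma_q\subseteq(\Z/q)^m$ be the solution set of $DF(y)\equiv0\pmod q$. It is nonempty, so there is a surjection $\Z\to\Gamma_q$ of period $q^m$.

On functions $\Z\to\Z/q$ of this period, the difference operator is nilpotent, because its $q^m$-th power is divisible by $p$. By Newton's interpolation formula, the surjection is therefore induced by an integer-valued polynomial map $\eta_q$ in one variable. Let $\eta$ be an integer combination of these maps with $\eta(u)\equiv\eta_q(u)\pmod q$ for all $q$ and all $u\in\Z$. The periods are pairwise coprime, so the Chinese remainder theorem gives
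\[
\eta(\Z)+D\Z^m=\{y\in\Z^m:F(y)\in\Z^n\}.
\]
Thus $F(\eta(u)+Dy)$ maps $\R^{m+1}$ onto $C$ and $\Z^{m+1}$ onto $F(\Z^m)\cap\Z^n$. We obtain $G$ by substituting $(u,y)=(\lambda_1-\lambda_0,\ldots,\lambda_{m+1}-\lambda_0)$. It has $m+2=4k+9$ variables. \eoproof

\section{Convex Sets}\label{Section: Convex}

A nonconstant polynomial curve with rational coefficients tends to infinity in a rational direction. The same is true of each of its nonconstant rational projections. This suggests the following condition.

\begin{definition}
A convex set $C\subseteq\R^n$ is {\bf rationally unbounded} if, for every linear map $L$ with rational coefficients, $L(C)$ is a point or contains a half-line with rational direction.
\end{definition}

We use two standard facts \cite[\S6 and \S8]{Rockafellar}. Linear maps commute with taking relative interiors of convex sets. If a convex set contains a sequence tending to infinity with limiting direction $v$, then its relative interior is stable under adding $\R_+v$. The second fact has the following consequence.

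\begin{itemize}
\item[{\bf (R)}] If $f$ is a nonconstant polynomial map with rational coefficients, then every convex set containing $f(\Z^d_+)$ contains a half-line with rational direction.
\end{itemize}
Indeed, $t\mapsto f(ta)$ is nonconstant for some $a\in\Z^d_+$, and its leading coefficient is such a direction.

\begin{theorem}\label{convex}
For a convex set $C\subseteq\R^n$ that contains a lattice point, the following are equivalent.
\begin{itemize}
\item[{\bf (a)}] $C$ has an exact parametrization.
\item[{\bf (b)}] $C=g(\R^d_+)$ for some polynomial map $g$ with rational coefficients.
\item[{\bf (c)}] $C$ is $\Q$-semi-algebraic and rationally unbounded.
\end{itemize}
In this case $C$ has an exact parametrization with $4n+9$ parameters. It also has one with integer coefficients, possibly with more parameters.
\end{theorem}

\boproof Clearly (a) implies (b). Statement (b) implies (c) by the Tarski--Seidenberg theorem and by (R), applied to $L\circ g$. Now assume (c).

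\emph{Coordinates.} We construct rational subspaces $0=U_0\subset U_1\subset\cdots$ parallel to $\aff C$, with $\dim U_j=j$. If the image of $C$ in $\R^n/U_j$ is not a point, it contains a half-line with rational direction. We add this direction to $U_j$ and obtain $U_{j+1}$. The process ends when $\aff C$ is a translate of $U_j$. Since $C$ contains a lattice point, we may pass to lattice coordinates on $\aff C$. The case of a point is trivial, so we assume $\dim C=n\geq1$.

Choose a lattice basis adapted to the subspaces $U_j$, and let $C_i$ be the projection of $C$ to the first $i$ coordinates. With a suitable order and suitable signs of the basis vectors, each $C_i$ contains a half-line in the direction of the $i$-th unit vector.

\emph{A region inside $C$.} We claim that there are integers $R\geq2$ and $N\geq1$ such that
\[
H_i=\{x\in\R^i:\ x_1\geq R,\ x_2\geq x_1^N,\ \ldots,\ x_i\geq x_{i-1}^N\}\subseteq\inter C_i
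\]
for all $i$. This is clear for $i=1$. Suppose that it holds for some $i<n$. The function
\[
\varphi(x)=\inf\{s\geq0:(x,s)\in\inter C_{i+1}\}
\]
is finite and convex on $\inter C_i$, hence continuous. It is also semi-algebraic, so it is bounded by a majorant on the closed set $H_i$. There we have $2\leq x_1\leq\cdots\leq x_i$. After increasing $N$, which only shrinks $H_i$, we get $\varphi(x)<x_i^N$ on $H_i$. This proves the claim for $i+1$.

Put $a_1=2$, $a_{i+1}=N(a_i+2)+1$ and $w(T)=(T^{a_1},\ldots,T^{a_n})$. If $T\geq R$, $1\leq t\leq T$ and $\|u\|_\infty\leq T$, then the $i$-th coordinate of $t\,w(T)+u$ lies between $T^{a_i-1}$ and $T^{a_i+2}$. Therefore
\begin{equation}\label{horn}
t\,w(T)+u\in H_n\subseteq\inter C.
\end{equation}

\emph{The curves.} Define
\[
\Phi(x,t)=(1-t)x+t\,w(T),\qquad\text{where }T=R(1+t^2)(1+\|x\|^2).
\]
For $t\geq1$ and every $x\in\R^n$, we have $\Phi(x,t)\in\inter C$ by (\ref{horn}). For $0<t\leq1$ and $x\in C$, the same holds by convexity, since $w(T)\in\inter C$. Theorem~\ref{curves} with $X=C$ now yields an exact parametrization $G$ with $d=4n+9$ parameters.

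\emph{Integer coefficients.} Let $D$ be a common denominator of the coefficients of $G$. The maps $G(b+D\lambda)$, $b\in\{0,\ldots,D-1\}^d$, have integer coefficients and send $\R^d_+$ into $C$. Together, their real values cover $C$ and their values on $\Z^d_+$ cover $C\cap\Z^n$. So it suffices to merge two maps $G',G''$ from an orthant into $C$, both with integer coefficients, into one. With a new parameter $u\geq0$ and $\theta=3u^2-2u^3$, take
\[
\Phi\big((1-\theta)G'+\theta G'',\ 2u^2(1-u)^2\big).
\]
This equals $G'$ for $u=0$ and $G''$ for $u=1$. If $u\leq3/2$, then $0\leq\theta\leq1$ and the first argument of $\Phi$ lies in $C$. If $u\geq3/2$, the second argument exceeds $1$. In both cases the value lies in $C$. \eoproof

A full-dimensional set needs at least $n$ parameters, so the bound has the right order of growth. Note also that $C$ need not be open or closed.

\begin{example}
Every full-dimensional convex cone is rationally unbounded. Such a cone therefore has an exact parametrization if and only if it is $\Q$-semi-algebraic. This includes the positive semidefinite, copositive and completely positive cones, the cones of nonnegative forms of given even degree, the Fermat cones of \cite{BDXZ}, and all full-dimensional polyhedral cones with algebraic generators.

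The epigraph of a $\Q$-semi-algebraic convex function $\R^{n-1}\to\R$ also has an exact parametrization. If $L$ annihilates the vertical direction, it maps the epigraph onto $L(\R^n)$. Otherwise it maps a vertical half-line to a half-line with rational direction. \eoproof
\end{example}

Theorem~\ref{convex} also describes the convex sets that are not rationally unbounded. Part (a) below is a polynomial counterpart of the uniqueness of the minimal integral basis in \cite{HW}.

\begin{theorem}\label{families}
Let $C\subseteq\R^n$ be convex and $\Q$-semi-algebraic, and let $S=C\cap\Z^n$.
\begin{itemize}
\item[{\bf (a)}] Every polynomial family in $S$ lies in a unique maximal one, and the maximal families partition $S$. Each is the set of lattice points of an affine section of $C$ that has an exact parametrization.
\item[{\bf (b)}] Suppose that $C$ is full-dimensional and that no nonzero rational linear form is bounded on $C$. Then $S$ is nonempty, and it has a finite inner function basis if and only if $C$ is rationally unbounded.
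\item[{\bf (c)}] One can decide from a description of $C$ whether $S$ is a finite union of polynomial families.
\end{itemize}
\end{theorem}

\boproof For (a), fix $x\in S$. Let $A$ be the affine hull of the union of all polynomial families in $S$ that contain $x$. It is a rational affine subspace. If a rational linear map is nonconstant on $C\cap A$, then it is nonconstant on one of these families, because they have the point $x$ in common. By (R), $C\cap A$ is rationally unbounded. By Theorem~\ref{convex}, $T(x)=S\cap A$ is itself a polynomial family, and so it is the largest one through $x$. If $x'\in T(x)$, then $T(x)\subseteq T(x')$. Hence $x\in T(x')$, and the two families are equal. This proves (a).

For (b), recall that a full-dimensional convex set without lattice points lies in the sum of a polytope and a proper rational subspace \cite{BCCZ}. So some nonzero rational form is bounded on such a set. In particular $S\neq\emptyset$, and one direction follows from Theorem~\ref{convex}.

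Now suppose that $S$ has a finite inner function basis, but that some rational projection $L(C)$ is not a point and contains no half-line with rational direction. By (R), $L$ is constant on every polynomial family in $S$. Hence $L(S)$ is finite. Let $l$ be a nonzero row of $L$, with its sign chosen so that $l$ is unbounded above on $C$. The set $C'=\{x\in C:l(x)>\max l(S)\}$ is full-dimensional and has no lattice points. Thus a nonzero rational form $l'$ is bounded on $C'$. The image of $C$ under $(l,l')$ then contains a sequence tending to infinity in direction $(1,0)$. So the image of $\inter C$ is stable under adding $\R_+(1,0)$, and every value of $l'$ on $\inter C$ is attained on $C'$. Therefore $l'$ is bounded on $C$, a contradiction.

For (c), we may assume $S\neq\emptyset$. Replace $C$ by $C\cap\aff S$ and pass to lattice coordinates, so that $C$ is full-dimensional. If a nonzero integer form is bounded on $C$, it is constant on each polynomial family in $S$. We then cut $C$ along the finitely many integer values of this form and treat the slices recursively. Otherwise, by (b) and Theorem~\ref{convex}, the answer is positive exactly if $C$ is rationally unbounded. By the proof of Theorem~\ref{convex}, this holds exactly if the construction of $U_0\subset U_1\subset\cdots$ reaches the whole space, whichever directions are chosen.

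All steps are effective. Khachiyan and Porkolab \cite{KP} give an algorithm that finds a lattice point in a convex $\Q$-semi-algebraic set or reports that there is none. It computes $\aff S$ by repeatedly searching on both sides of the hyperplanes that define the affine hull of the points found so far. The bounded forms and the recession directions make up convex cones, whose descriptions are obtained by quantifier elimination. A nonzero integer vector in such a cone is found by adding one of the constraints $\pm x_i\geq1$. \eoproof

\begin{example}
The parabolic regions $y^2\leq x$ and $(y-\sqrt2x)^2\leq x$ are linearly equivalent over $\R$. The first has an exact parametrization. The second contains no half-line with rational direction, and no nonzero linear form is bounded on it. Its maximal polynomial families are single points, and its lattice points have no finite inner function basis. \eoproof
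\end{example}

\section{Nonconvex Sets}\label{Section: Nonconvex}

We now return to the sets $C=g(\R^d_+)$ of \cite{HW} without assuming convexity. Here a boundary point can be out of reach for a local reason.

\begin{definition}
A point $x\in C\cap\Z^n$ is {\bf accessible} if there is a polynomial curve $\alpha$ with rational coefficients such that $\alpha(0)=x$ and $\alpha(t)\in\inter C$ for all small $t>0$.
\end{definition}

Interior lattice points are accessible. So are boundary lattice points at which $C$ contains the tip of an open cone.

Let $D_i=\deg g_i$, and let $g_i^*$ be the homogeneous part of $g_i$ of degree $D_i$. We consider two conditions on $g$.
\begin{itemize}
\item[{\bf (G1)}] The forms $g_1^*,\ldots,g_n^*$ are algebraically independent.
\item[{\bf (G2)}] The set $W=\{\lambda\in\R^d_{>0}:g(\lambda)\in\partial C\}$ is empty or has dimension at most $d-2$.
\end{itemize}
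For $d>n$ and any prescribed degrees $D_i\geq1$, both hold on a nonempty Zariski open set of coefficient vectors. For (G1) this follows from the Jacobian criterion. For (G2), note that the Jacobian of $g$ has rank less than $n$ on $W$. The matrices of rank less than $n$ have codimension $d-n+1\geq2$. Varying the linear part of $g$ translates the Jacobian arbitrarily, so for generic $g$ the critical locus has at least this codimension.

\begin{theorem}\label{localglobal}
Let $g$ be a polynomial map with rational coefficients that satisfies (G1) and (G2). Let $C=g(\R^d_+)$, and let $S^*$ be the set of accessible points of $C$.
\begin{itemize}
\item[{\bf (a)}] Every integer-valued polynomial map $G$ with $G(\R^m_+)=C$ satisfies $G(\Z^m_+)\subseteq S^*$.
\item[{\bf (b)}] There is such a map with $G(\Z^m_+)=S^*$.
\end{itemize}
In particular, $C$ has an exact parametrization if and only if all its lattice points are accessible.
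\end{theorem}

\boproof By (G1), the Jacobian of $g^*$ has rank $n$ at some $a\in\Z^d_{>0}$. After scaling $a$, we have $v=g^*(a)\in\Z^n$. As $s\to\infty$, the maps $\lambda\mapsto(s^{-D_i}g_i(s\lambda))_i$ converge to $g^*$ near $a$, together with their derivatives. By the inverse function theorem there are $\varepsilon,s_0>0$ such that for all $s\geq s_0$,
\begin{equation}\label{box}
\{x\in\R^n:\ |s^{-D_i}x_i-v_i|<\varepsilon\text{ for all }i\}\subseteq\inter C.
\end{equation}
In particular, $C$ has interior lattice points.

For (a), Sard's theorem gives a rational $\lambda'\in\R^m_{>0}$ at which the Jacobian of $G$ has rank $n$. Let $\lambda\in\Z^m_+$. On the segment from $\lambda$ to $\lambda'$, all but finitely many points are positive vectors at which the rank is $n$. These are mapped into $\inter C$, so $G(\lambda)$ is accessible.

For (b), we have to extend the arcs at the accessible points to curves that stay in $\inter C$ for all $t>0$. Their degree must not depend on the point. Fix a nonzero $f\in\Z[x]$ that vanishes on $\partial C$, and write $\ord$ for the order of vanishing at $t=0$. We shall use the following observation.
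\begin{itemize}
\item[{\bf (S)}] Let $\alpha$ be an analytic arc with $\alpha(t)\in C$ for small $t>0$ and $\ord f(\alpha)\leq j$. For each $c>0$ and all small $t>0$, the ball of radius $ct^{j+1}$ about $\alpha(t)$ lies in $\inter C$.
\end{itemize}
Indeed, $f$ has no zero on this ball, so the ball does not meet $\partial C$.

\emph{Arcs of bounded degree.} We claim that there is an integer $N$ such that, for every $x\in S^*$, the arc $\alpha$ can be chosen with
\begin{equation}\label{arc}
\deg\alpha\leq N\qquad\text{and}\qquad\ord f(\alpha)\leq N.
\end{equation}
By Hironaka's theorem \cite{Hironaka,Kollar}, there are a smooth variety $Y$ and a projective birational morphism $\sigma:Y\to\A^n$ over $\Q$ such that $\sigma$ is an isomorphism over $\{f\neq0\}$ and the divisor of $f\circ\sigma$ has simple normal crossings. Let $N$ be the sum of the multiplicities of its components.

Let $\alpha$ be an arc showing that $x$ is accessible. By (L), the distance of $\alpha(t)$ from $\R^n\setminus C$ is at least a power of $t$ for small $t>0$. Adding a rational term of high degree, we may thus assume that $f(\alpha)$ is not identically zero. Since $\sigma$ is proper, $\alpha$ then lifts to an arc in $Y$ that starts at a rational point $p$. At $p$ there are local coordinates $u_1,\ldots,u_n$, defined over $\Q$, in which $f\circ\sigma$ is a unit times $\prod u_i^{k_i}$, with $\sum k_i\leq N$.

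For suitable signs $\epsilon_1,\ldots,\epsilon_n$, the lifted arc enters the chamber near $p$ given by $\epsilon_iu_i>0$ for all $i$ with $k_i>0$. The image of this chamber is connected, avoids $\{f=0\}$ and meets $C$. Hence it lies in $\inter C$. Now take the image of the arc $u_i=\epsilon_it$. It starts at $x$, enters $\inter C$ and has rational Taylor coefficients, and $f$ has order at most $N$ along it. By (S), we may truncate it at degree $N$. This proves the claim.

\emph{Lifting the arcs through $g$.} Choose a semi-algebraic map $\psi:C\to\R^d_+$ with $g(\psi(x))=x$. The graph of each $\psi_j$ is described by finitely many polynomials $P(x,s)$. Let $\alpha$ satisfy (\ref{arc}). The graph of $\psi_j\circ\alpha$ has no interior in the plane. So it lies in the zero set of the product of those $P(\alpha(t),s)$ that are not identically zero. The degree of this product has a bound $B$ that does not depend on $\alpha$.

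Put $q=B!$. By Puiseux's theorem, $\psi(\alpha(t^q))$ is given for small $t>0$ by a convergent real Laurent series with a pole of order at most $qB$. Let
\[
E=qN+qB\max_iD_i+1,\qquad K=E+1,
\]
and let $\ell(t)$ be the sum of the terms of this series with exponents less than $E$. For $b\in\R^d$, consider
\[
\lambda(t)=\ell(t)+bt^E+at^K\qquad\text{and}\qquad\beta(t)=g(\lambda(t)).
\]
Each $\ell_j$ is zero or has a positive lowest coefficient, since $\psi_j\geq0$. Also $t^{-E}\ell_j(t)\to0$ as $t\to\infty$. Thus $t^{-E}\ell_j(t)$ is bounded below for $t>0$, and $\lambda(t)\in\R^d_{>0}$ for all $t>0$ once all $b_j$ are large. The curve $\lambda$ meets $W$ only if $b$ lies in
\[
\{t^{-E}(\omega-\ell(t)-at^K):\ \omega\in W,\ t>0\}.
\]
By (G2), this set has dimension less than $d$. We can therefore choose $b$ such that $\beta(t)\in\inter C$ for all $t>0$.

We have $\lambda(t)=\psi(\alpha(t^q))+O(t^E)$. The choice of $E$ and the bound on the pole give
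\begin{equation}\label{jet}
\beta(t)=\alpha(t^q)+O(t^{qN+1})\qquad(t\to0).
\end{equation}
So the Laurent polynomial $\beta$ has no pole. It is a polynomial curve with $\beta(0)=x$. The component $\beta_i$ has degree at most $KD_i$, and its coefficient of $t^{KD_i}$ is $v_i$.

For an arbitrary real point $x\in C$, we make the same construction with the constant $\ell=\psi(x)$. It gives a polynomial curve of the same shape that starts at $x$ and lies in $\inter C$ for $t>0$.

\emph{The family of curves.} Let $z$ consist of variables $z_{ij}$, for $1\leq i\leq n$ and $0\leq j<KD_i$, and of $c_1,\ldots,c_4$. With $\kappa=1+c_1^2+\cdots+c_4^2$, define
\[
\Phi_i(z,t)=\sum_{j<KD_i}z_{ij}t^j+v_i(\kappa t)^{KD_i}.
\]
For $t\geq1$ and $s=(\kappa t)^K\geq t$, we have $|s^{-D_i}\Phi_i-v_i|\leq\sum_j|z_{ij}|/t$. By (\ref{box}), there is a majorant $M_0$ with
\begin{equation}\label{escape}
\Phi(z,t)\in\inter C\qquad\text{for all $z$ and all }t\geq M_0(z).
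\end{equation}
Let $X$ be the set of all $z$ with $\Phi(z,0)\in C$ and $\Phi(z,t)\in\inter C$ for all $t>0$. It is $\Q$-semi-algebraic. The curves $\beta$ belong to this family, with $\kappa=1$, so $\Phi(X,0)=C$.

\emph{Integer coefficients for the curves.} Let $x\in S^*$ and take its curve $\beta$ from (\ref{jet}). The coefficients of $\beta_i$ in degrees up to $qN$ and in degree $KD_i$ are rational. Consider perturbations of the other coefficients by at most one. By (\ref{jet}) and (S), all the perturbed curves lie in $\inter C$ on a common interval $(0,t_0]$. By (\ref{escape}), they also do so on a common interval $[t_1,\infty)$. If the perturbation is small enough, the same holds on $[t_0,t_1]$ by compactness. Hence we may assume that $\beta$ has rational coefficients.

Let $\kappa\geq1$ be a common denominator of these coefficients, and write $\kappa-1$ as a sum of four squares. Since $\beta(0)=x$ is integral, $\beta(\kappa t)=\Phi(z,t)$ for an integer vector $z\in X$. Theorem~\ref{curves} now gives a map $G$ with $G(\R^m_+)=C$ and $G(\Z^m_+)\supseteq S^*$. Equality follows from (a). \eoproof

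\begin{remark}\label{integeronly}
Under (G1) alone, $S=C\cap\Z^n$ is a polynomial family, by Putnam's idea in its original form. Using sums of four squares, choose an integer polynomial $h$ such that a lattice point $x$ lies in $S$ exactly if $h(x,y)=0$ has an integer solution $y$. By (\ref{box}), for a large majorant $M$ the polynomials $x_i+v_i(M(x)h(x,y)^2)^{D_i}$ map the integer vectors $(x,y)$ onto $S$. At real parameters this map may leave $C$.
\end{remark}

The next example shows that the local obstruction occurs.

\begin{example}\label{cusp}
Let $p=(\lambda_1^2-2)^2+\lambda_2^4$ and $g=(p,\lambda_1p)$. Condition (G1) holds. So does (G2), because the Jacobian determinant $-4\lambda_2^3p$ has no zero in $\R^2_{>0}$. We have
\[
C=\{(x,y)\in\R^2:\ y\geq0,\ (y^2-2x^2)^2\leq x^5\}.
\]
As $(x,y)\in C\setminus\{0\}$ tends to the origin, $y/x$ tends to $\sqrt2$. This cannot happen along a polynomial curve with rational coefficients, so the origin is not accessible. Thus $C$ is a polynomial image of an orthant and, by Remark~\ref{integeronly}, its lattice points form a polynomial family. Yet no single map parametrizes both. \eoproof
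\end{example}

For arbitrary $g$, there can be no effective criterion.

\begin{theorem}\label{undecidable}
For polynomial maps $g$ with integer coefficients and $C=g(\R^d_+)$, each of the following properties is undecidable: $g$ is an exact parametrization of $C$; the set $C$ has an exact parametrization; the set $C\cap\Z^n$ has a finite inner function basis.
\end{theorem}

\boproof Each property implies the next. By Matiyasevich's theorem \cite{Matiyasevich}, it is undecidable whether a given $h\in\Z[z_1,\ldots,z_k]$ has a zero in $\Z^k_+$. Put
\begin{equation}\label{pell}
p=(u^2-3)^2+(v^2-2w^2-1)^2+h(z)^2
\end{equation}
and $g(u,v,w,z)=(1,v,w,z,p,up)$.

Suppose that $h$ has no such zero. At a lattice point of $C$, the parameters $v,w,z$ are integral and $p$ is a nonzero integer. Hence $u$ is rational. By (\ref{pell}) it is an algebraic integer, so $u\in\Z_+$. Thus $g$ is exact.

Now suppose that $h(z)=0$ with $z\in\Z^k_+$. Then $C$ contains $(1,v,w,z,0,0)$ for each of the infinitely many solutions $(v,w)\in\Z^2_+$ of $v^2-2w^2=1$. Since the first coordinate is $1$ throughout $C$, each of these points must belong to one of the families of any inner function basis.

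Consider a polynomial family in $C$, with components $(1,v,w,z,p,r)$ in $\Q[\lambda]$. If $p$ is not identically zero, then $u=r/p$ satisfies (\ref{pell}) as a rational function. It is therefore integral over $\Q[\lambda]$, and so $u\in\Q[\lambda]$. Then $u^2\neq3$ and $p>0$ at all integer parameters. Hence a family through one of the above points has $p=0$ identically. This gives $(v-\sqrt2w)(v+\sqrt2w)=1$ in $\R[\lambda]$, so $v$ and $w$ are constant. Finitely many families therefore do not suffice. \eoproof

Several questions remain. We do not know the least number of parameters in Theorem~\ref{convex}, or whether (G2) can be omitted from Theorem~\ref{localglobal}. For the algorithms envisaged in \cite{HW}, the next step is to find classes of constraints that have exact parametrizations of small degree.

\end{document}
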